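# A short proof of exponential bounds for multivariate self-normalized sums

Claude

*Autonomous unpublished manuscript*

*AMS Subject classification:* Primary 60E15; secondary 62G15, 62H15.

*Keywords:* Exponential inequalities; self-normalization; method of mixtures; smallest eigenvalue.

**Abstract**

We give an elementary proof of the tail bounds of Bertail, Gautherat and Harari-Kermadec for self-normalized sums of i.i.d. centered vectors with invertible covariance and finite fourth moment. One inequality for the polynomial $1+x+x^2/2$, followed by a Gaussian integral, replaces both their symmetrization lemma and their covering argument. The exponents obtained are at least as good as theirs. In dimension at least two, one published prefactor needs a correction, as a counterexample shows: it suffices to replace it by its maximum with $1.05$. This changes nothing when the kurtosis is at most seven times the sample size.

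## 1 Introduction

Let $Z,Z_1,\dots,Z_n$ be i.i.d. random vectors in $\mathbb R^q$, and write $\overline Z_n=n^{-1}\sum_{i}Z_i$ and $S_n^2=n^{-1}\sum_i Z_iZ_i'$. Except in statements about symmetric laws, which need no moments, $Z$ is centered and $S^2=E(ZZ')$ is finite and invertible. Its positive square root is $S$, and the kurtosis is $\gamma_4=E\|S^{-1}Z\|^4$, where $\|\cdot\|$ is the Euclidean norm. Jensen's inequality gives $\gamma_4\ge q^2$. We study the squared norm of the self-normalized sum,

$$T_n=n\overline Z_n'S_n^{-2}\overline Z_n. \tag{1}$$

When $S_n^2$ is singular, as can happen for discrete laws, $S_n^{-2}$ means its Moore–Penrose inverse.

For symmetric laws, bounds on the tail of $T_n$ go back to Hoeffding [8], Efron [7] and Eaton and Efron [6]. Pinelis [14] compared this tail with a $\chi^2$ tail. Without symmetry, there are precise asymptotic results, such as the recent moderate deviation theorem of [10]. Bertail, Gautherat and Harari-Kermadec [2] gave explicit finite-sample bounds in terms of $\gamma_4$; see [9] for a regularized statistic.

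The proof in [2] has two separate parts. Panchenko's symmetrization [13] transfers the symmetric bound to the sum normalized by $S_n^2+S^2$. Truncation and a covering of the sphere then control the smallest eigenvalue of $S_n^2$. We know of no other proof of their theorem, although later work offers several approaches to the second part. The matrix Laplace transform method [1, 15] rests on the Golden–Thompson inequality or on Lieb's concavity theorem. The Gaussian comparison of [16] rests on Stahl's theorem. Oliveira [12] combines Gaussian smoothing with truncation and Bennett's inequality.

Here both parts follow from the same short lemma, applied once to $Z$ and once to $-ZZ'$. None of the tools just listed is needed, and the general case no longer depends on the symmetric one.

The lemma belongs to the method of mixtures [5]. The use of $1+x+x^2/2$ in place of the exponential comes from Catoni [3]. The closest arguments are the PAC-Bayesian ones of Oliveira [12], Zhivotovskiy [17], and Catoni and Giulini [4], who also treat matrices as vectors. What we add is the inequality of Lemma 1, of which we know no earlier occurrence. It shows that a symmetric perturbation, however large, leaves no random remainder depending on its size. This is why nothing has to be truncated.

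## 2 Exponential bounds for self-normalized sums

We first recall the statement to be proved. Theorem 1 of [2] asserts, for $n>q$ and $t<nq$, that

$$\Pr(T_n\ge t)\le 2q\,e^{-t/(2q)} \tag{2}$$

when $Z$ is symmetric. When $\gamma_4<\infty$, it asserts for every $a>1$ that

$$\Pr(T_n\ge t)\le 2q\,e^{1-\frac{t}{2q(1+a)}}+Be^{-\beta},\qquad \beta=\frac{n(1-1/a)^2}{(q+1)\gamma_4}. \tag{3}$$

With $\tilde q=(q-1)/(q+1)$, the prefactor can be written

$$B=C(q)\Big(\frac{n^3}{\gamma_4}\Big)^{\tilde q},\qquad C(q)=\frac{q+1}{2}\Big(\frac{8e^2\pi^2}{(q-1)^3}\Big)^{\tilde q},\qquad C(1)=1. \tag{4}$$

A weaker form is also given, with $K(q)n^{3\tilde q}$ in place of $B$, where $K(q)=C(q)/q^{2\tilde q}$.

For $q\ge2$, the factor $B$ tends to zero as $\gamma_4\to\infty$, and (3) can then fail (Remark 1). We therefore put

$$B^*=1\quad\text{if } q=1,\qquad B^*=\max(B,\,1.05)\quad\text{if } q\ge2 .$$

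**Theorem 1.** *Let $n\ge1$ and $t>0$.*

**a)** *If $Z$ is symmetric, then (2) holds, with no moment assumption.*

**b)** *Suppose that $Z$ is centered, $S^2$ is invertible and $\gamma_4<\infty$. Put $\kappa_1=1$ and $\kappa_q=\sqrt e$ for $q\ge2$. Then, for every $a>1$,*

$$\Pr(T_n\ge t)\le 2q\exp\Big(\frac12-\frac{t}{2(1+qa)}\Big)+\kappa_q\exp\Big(-\frac{n(1-1/a)^2}{(4-2/q)\gamma_4}\Big). \tag{5}$$

**c)** *Under the assumptions of b), inequality (3) holds with $B^*$ in place of $B$. We have $B^*=B$ whenever $q=1$ or $\gamma_4\le7n$. Moreover $B\le K(q)n^{3\tilde q}$ and $K(q)\le8$.*

*In all cases, $\Pr(T_n\ge t)=0$ for $t>n$.*

The proof is in the Appendix. Part a) is the argument of [2], written with a projection. For b) we keep from [2] the idea of splitting according to the smallest eigenvalue of the standardized empirical covariance. Lemma 2 then bounds both pieces. Part c) only compares constants.

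The same lemma yields the $\chi^2$-type bound for general laws, which is Theorem 2 b) of [2]. There it is deduced from Pinelis' inequality for symmetric laws [14], quoted as Theorem 2 a). We neither use nor reprove that inequality.

**Theorem 2.** *Suppose that $Z$ is centered, $S^2$ is invertible and $\gamma_4<\infty$. Let $a>1$ and $x=t/(1+a)$. If $x>q$, then*

$$\Pr(T_n\ge t)\le\Big(\frac xq\Big)^{q/2}e^{-(x-q)/2}+B^*e^{-\beta}. \tag{6}$$

*In particular, if $x\ge2q$, then*

$$\Pr(T_n\ge t)\le\frac{2e^3}{9\,\Gamma(\frac q2+1)}\Big(\frac{x-q}{2}\Big)^{q/2}e^{-(x-q)/2}+B^*e^{-\beta}. \tag{7}$$

*In both bounds, the last term may be replaced by the last term of (5).*

**Remark 1.** Some correction of $B$ is necessary. Let $q\ge2$, and let $Z$ have independent coordinates. The first is a standardized Bernoulli variable of parameter $\delta$, and the others are standard Gaussian. With probability at least $(1-\delta)^n$, the first coordinates of $Z_1,\dots,Z_n$ all equal the same nonzero number. Then $T_n=n$, by (9) below. As $\delta\to0$, we therefore have $\Pr(T_n\ge n)\to1$, while $\gamma_4\to\infty$ and $B\to0$.

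For $q=a=2$ and $t=n=30$, the right side of (3) tends to $4e^{-3/2}<0.9$, so (3) is false as printed. Taking $t=n$ large shows that $1.05$ cannot be replaced by any number below $1$, either in Theorem 1 c) or in (7).

The form with $K(q)$ also needs the correction when $q$ is large. For $a=2$ and $t=n=\lceil12q\log q\rceil$, its right side is $O((\log q)^3/q)$, uniformly in $\delta$.

The gap is in step iii) of the proof of Lemma 3 in [2], where the maximum with $1$ in the covering bound (15) of that paper is dropped.

**Remark 2.** It is also stated in [2] that $\Pr(T_n\ge t)=0$ for $t\ge nq$. Theorem 1 contains this except when $q=1$ and $t=n$. That case is false: for random signs, $\Pr(T_n=n)=2^{1-n}$.

## A Proofs of the main results

### A.1 Some lemmas

Write $x_+=\max(x,0)$ and $p(x)=1+x+x^2/2$. The polynomial $p$ is positive, and Taylor's formula gives $p(x)\ge e^x$ for $x\le0$.

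**Lemma 1.** *For all real $x$ and $y$,*

$$p(x+y)\,p(x-y)\ge\exp(2x-x_+^2).$$

*Proof.* Expanding gives

$$p(x+y)\,p(x-y)=(1+x)^2+\Big(x+\frac{x^2}{2}-\frac{y^2}{2}\Big)^2 .$$

If $x\ge0$, use $\log(1+x)\ge x-x^2/2$. If $x\le-2$, use $(1+x)^2\ge1$. If $-2<x<0$, then $x+x^2/2<0$, so the right side is smallest at $y=0$, where it equals $p(x)^2\ge e^{2x}$. $\square$

**Lemma 2.** *Let $X,X_1,\dots,X_n$ be i.i.d. square integrable vectors in $\mathbb R^d$, with $m=EX$ and $\Sigma=E(XX')$. Fix $r>0$ and $c\in\mathbb R^d$. For $\lambda\in\mathbb R^d$, set*

$$Q(\lambda)=\lambda'm+\frac12\lambda'\Sigma\lambda+\frac r2\|\lambda-c\|^2,\qquad H(\lambda)=\frac1n\sum_{i=1}^n\Big(\lambda'X_i-\frac12(\lambda'X_i)_+^2\Big)-Q(\lambda).$$

*Then, for every real $z$,*

$$\Pr\Big(\sup_\lambda H(\lambda)\ge z\Big)\le\det(I+\Sigma/r)^{1/2}\,e^{-nz}. \tag{8}$$

*If $r=E\|X\|^2$, the right side is at most $e^{1/2-nz}$.*

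*Proof.* Let $F(\theta)=e^{-nQ(\theta)}\prod_i p(\theta'X_i)$. Since $Ep(\theta'X)=1+\theta'm+\frac12\theta'\Sigma\theta$, independence and $1+v\le e^v$ give

$$EF(\theta)\le e^{-nr\|\theta-c\|^2/2}.$$

As $Q$ is quadratic, Lemma 1 gives, for all $\lambda$ and $h$,

$$\frac{F(\lambda+h)+F(\lambda-h)}{2}\ge\sqrt{F(\lambda+h)F(\lambda-h)}\ge e^{nH(\lambda)}\,e^{-nh'(\Sigma+rI)h/2}.$$

Integrate over $h\in\mathbb R^d$. The left side becomes $\int F$, whatever $\lambda$ is. Taking the supremum over $\lambda$, and then the expectation, we get

$$E\,e^{n\sup H}\le\frac{\int e^{-nr\|\theta-c\|^2/2}\,d\theta}{\int e^{-nh'(\Sigma+rI)h/2}\,dh}=\det(I+\Sigma/r)^{1/2}.$$

Markov's inequality yields (8). Finally, $\det(I+\Sigma/r)\le e^{\operatorname{tr}\Sigma/r}$ and $\operatorname{tr}\Sigma=E\|X\|^2$. $\square$

### A.2 Proof of Theorem 1

Let $A$ be the $n\times q$ matrix with rows $Z_i'$, let $P$ be the orthogonal projection onto its column space, and let $\mathbf 1=(1,\dots,1)'$. Then

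$$T_n=\mathbf 1'A(A'A)^{+}A'\mathbf 1=\|P\mathbf 1\|^2\le n, \tag{9}$$

which proves the last assertion of the theorem.

**a)** Multiply the $Z_i$ by independent uniform signs $\sigma_i$, independent of the sample. This preserves the law of the sample and leaves $A'A$ unchanged. So $T_n$ has the law of $\|P\sigma\|^2=\sum_j(u_j'\sigma)^2$, where $(u_j)$ is an orthonormal basis of the range of $P$, with at most $q$ elements.

Conditionally on the sample, $Ee^{su_j'\sigma}=\prod_i\cosh(su_{ji})\le e^{s^2/2}$. Hence $(u_j'\sigma)^2\ge t/q$ has conditional probability at most $2e^{-t/(2q)}$. A union bound gives (2).

**b)** By (9), replacing $Z_i$ by $S^{-1}Z_i$ does not change $T_n$, so we assume $S^2=I$. Let $\mu$ be the smallest eigenvalue of $S_n^2$, and put $\varepsilon=1-1/a$. Inequality (5) is the sum of

$$\Pr(\mu\le1/a)\le\kappa_q\exp\Big(-\frac{n\varepsilon^2}{(4-2/q)\gamma_4}\Big) \tag{10}$$

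and

$$\Pr(T_n\ge t,\ \mu>1/a)\le2q\exp\Big(\frac12-\frac t{2(1+qa)}\Big). \tag{11}$$

*Proof of (10).* Regard $q\times q$ matrices as vectors of $\mathbb R^{q^2}$, with the trace inner product. Put $s=\varepsilon/((2-1/q)\gamma_4)$. Apply Lemma 2 to $X=-ZZ'$, for which $m=-I$, with $r=E\|X\|^2=\gamma_4$ and $c=sI/q$. For any unit vector $u$, the matrix $\lambda=suu'$ satisfies

$$\langle\lambda,X_i\rangle=-s(u'Z_i)^2\le0,\qquad \langle\lambda,\Sigma\lambda\rangle\le s^2\gamma_4,\qquad\|\lambda-c\|^2=s^2(1-1/q).$$

If $\mu\le1/a$, choosing for $u$ an eigenvector associated with $\mu$ gives

$$\sup H\ge s(1-\mu)-\frac{(2-1/q)\gamma_4s^2}{2}\ge\frac{\varepsilon^2}{(4-2/q)\gamma_4}.$$

This proves (10) with the factor $\sqrt e$. For $q=1$, the usual scalar bound (as in [11]) removes that factor:

$$\Pr(\mu\le1/a)\le e^{ns/a}\big(Ep(-sZ^2)\big)^n\le e^{-ns\varepsilon+ns^2\gamma_4/2}=e^{-n\varepsilon^2/(2\gamma_4)}.$$

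*Proof of (11).* Put $b=\sqrt{t/n}\,/(1+qa)$ and $\rho=b\sqrt a$. Apply Lemma 2 to $X=Z$, with $r=E\|Z\|^2=q$ and with each of the $2q$ points $c=\pm\rho e_j/\sqrt q$, where $(e_j)$ is the canonical basis. On the event in (11), the vector $\lambda=b\sqrt{n/T_n}\,S_n^{-2}\overline Z_n$ satisfies

$$\lambda'\overline Z_n\ge b\sqrt{t/n},\qquad\lambda'S_n^2\lambda=b^2,\qquad\|\lambda\|\le b/\sqrt\mu\le\rho .$$

Some coordinate of $\lambda$ has absolute value at least $\|\lambda\|/\sqrt q$. So one of the points $c$ has $\lambda'c\ge\rho\|\lambda\|/q$, and for this point

$$\|\lambda\|^2+q\|\lambda-c\|^2\le q\|\lambda\|^2+(\rho-\|\lambda\|)^2\le q\rho^2=qab^2 .$$

The corresponding function $H$ therefore satisfies

$$H(\lambda)\ge b\sqrt{t/n}-\frac{(1+qa)b^2}{2}=\frac{t}{2n(1+qa)}.$$

Summing the $2q$ bounds of Lemma 2 gives (11).

**c)** Since $1+qa\le q(1+a)$, the right side of (11) is at most the first term of (3). Since $q+1-(4-2/q)=(q-1)(q-2)/q\ge0$, the right side of (10) is at most $\kappa_qe^{-\beta}$. It remains to check that

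$$\Pr(\mu\le1/a)\le B^*e^{-\beta}. \tag{12}$$

For $q=1$ this holds because $B=B^*=\kappa_1$. Let $q\ge2$, and note that $583<8e^2\pi^2<584$.

- If $\gamma_4\le7n$, then $n^3/\gamma_4\ge\gamma_4^2/7^3\ge(q-1)^3/7^3$. As $\tilde q\ge1/3$, we get $B>\frac32\cdot\frac87>\sqrt e$. Thus $B^*=B$ and (12) holds.
- If $\gamma_4>7n$, then $\beta<1/21$. Thus $B^*e^{-\beta}\ge\frac{21}{20}(1-\beta)>1$ and (12) is trivial.

The inequality $B\le K(q)n^{3\tilde q}$ follows from $\gamma_4\ge q^2$. Lastly, $K(1)=1$, and for $q\ge2$,

$$K(q)\le\frac{q+1}{2}\Big(\frac{584}{q^2(q-1)^3}\Big)^{\tilde q}.$$

For $q=2,3,4$, this is less than $8$, $6$ and $4$ respectively. For $q\ge5$, the fraction in parentheses is less than $1$ and $\tilde q>1/2$, so $K(q)\le\frac{q+1}{2q}\sqrt{584/64}<2$. $\square$

### A.3 Proof of Theorem 2

Assume again that $S^2=I$. Apply Lemma 2 to $X=Z$ with $c=0$ and $r=q/(x-q)$, so that $\det(I+\Sigma/r)=(x/q)^q$. Put $w=(1+a)(1+r)$. If $\mu>1/a$, then $\|\lambda\|^2\le a\lambda'S_n^2\lambda$, and hence

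$$H(\lambda)\ge\lambda'\overline Z_n-\frac w2\lambda'S_n^2\lambda .$$

If also $T_n\ge t$, the choice $\lambda=S_n^{-2}\overline Z_n/w$ gives $nH(\lambda)\ge t/(2w)=(x-q)/2$. Therefore

$$\Pr(T_n\ge t,\ \mu>1/a)\le(x/q)^{q/2}e^{-(x-q)/2}.$$

Adding (12) proves (6). Adding (10) instead gives the version with the last term of (5).

Now let $x\ge2q$ and $k=q/2$. Then $x/q\le\frac2k\cdot\frac{x-q}2$, so (7) follows once $v_k=\Gamma(k+1)(2/k)^k$ is at most $2e^3/9$. We have $v_{1/2}=\sqrt\pi$, $v_1=2$ and $v_{3/2}=\sqrt{4\pi/3}$, while $v_{k+1}/v_k=2(1+1/k)^{-k}\le1$ for $k\ge1$. Hence $v_k<2.1<2e^3/9$. $\square$
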